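# (De)-regularized MMD Gradient Flow on ℝ^d without Assumptions on the Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2025) showed that the gradient flow of the (de)-regularized maximum mean discrepancy (DrMMD) decreases the KL divergence to a Poincaré target exponentially fast, up to a barrier. Their theorem assumes that the density ratio stays regular along the unknown trajectory. For Matérn kernels and Poincaré targets on $\mathbb R^d$ with Lipschitz score, we remove every assumption on the trajectory and retain the exponential rate. The barrier vanishes with the regularization parameter for every initial distribution of finite $\chi^2$-divergence, and it does so polynomially if the usual range condition holds at time zero. The same guarantee holds for the last iterate of the implementable algorithm. Polynomially many target samples, particles and steps suffice, whereas the earlier sample bounds were exponential.

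## 1 Introduction

One way to generate samples from a distribution $\pi$ known only through data is to move particles along the Wasserstein gradient flow of a divergence to $\pi$. The flow of the maximum mean discrepancy (MMD) is easy to simulate but can stall (Arbel et al., 2019). The $\chi^2$ flow converges exponentially under a Poincaré inequality (Chewi et al., 2020), but its velocity involves a density ratio. The DrMMD flow of Chen, Mustafi, Glaser, Korba, Gretton and Sriperumbudur (2025) lies between the two and has a closed-form particle implementation.

Their main result (Theorem 4.1 and Corollary 4.1) states that, with regularization parameter $\lambda$,

$$\mathrm{KL}(\mu_T\|\pi)\le e^{-2(1+\lambda)T/C_P}\,\mathrm{KL}(\mu_0\|\pi)+O(\lambda^r).$$

Here $C_P$ is the Poincaré constant of $\pi$. Write $\rho_t=d\mu_t/d\pi$, and let $\mathcal T_\pi$ be the kernel integral operator. The result assumes a boundary condition at infinity, and that

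$$\mathcal T_\pi^{-r}(\rho_t-1),\qquad \nabla\log\pi\cdot\nabla\rho_t,\qquad \Delta\rho_t$$

are bounded in $L^2(\pi)$ uniformly in $t$ and $\lambda$. These are properties of the solution being studied. Chen et al. examine them for a Gaussian projection of the flow, but do not derive them for the flow itself. We therefore ask: *can near-global convergence be deduced from the kernel, the target and the initial distribution alone?*

We show that it can for Matérn kernels and targets with Lipschitz score. Theorem 1 gives the same exponential term and a vanishing barrier whenever $\chi^2(\mu_0\|\pi)<\infty$. The initial density may be discontinuous, vanish on open sets and be far from $\pi$. Theorem 2 gives the same bounds with finitely many samples, particles and steps. The price is a smaller barrier exponent, and a KL bound that holds on a time interval growing to infinity as $\lambda\to0$. Our DrMMD bound holds at all times.

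Section 2 fixes the setting. Sections 3 and 4 state the results for the flow and the algorithm. Sections 5 and 6 discuss earlier work and limitations. The proofs are in Section 7, with two standard lemmas in the appendix.

## 2 Background

### 2.1 Notation

We identify absolutely continuous measures with their Lebesgue densities. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $B_r$ is the closed ball of radius $r$ about the origin. The space of probability measures with finite second moment is $\mathcal P_2$, and $W_p$ is the Wasserstein distance.

### 2.2 Kernel and target

**Assumption 1.** The kernel $k$ is a Matérn kernel with $k(x,x)=1$ and spectral density proportional to $(1+\ell^2|\cdot|^2)^{-s}$, where $\ell>0$ and $s>d/2+2$.

These are exactly the Matérn kernels that meet the differentiability assumption of Chen et al. (2025). The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$. We put $\|f\|_j=c_k\|(1-\ell^2\Delta)^{j/2}f\|_{L^2(dx)}$, with $c_k$ chosen so that $\|\cdot\|_s=\|\cdot\|_{\mathcal H}$. The map $x\mapsto k(x,\cdot)\in\mathcal H$ is $C^2$ with bounded derivatives, so $\|f\|_{C_b^2}\le C\|f\|_{\mathcal H}$.

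**Assumption 2.** The target is $\pi=e^{-V}$, with $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|_{\rm op}\le\beta$. It satisfies the Poincaré inequality $\mathrm{Var}_\pi(f)\le C_P\|\nabla f\|_\pi^2$.

No convexity of $V$ is required.

### 2.3 DrMMD and its gradient flow

Let $m_\mu=\int k(x,\cdot)\,d\mu(x)$ and $\Sigma_\pi=\int k(x,\cdot)\otimes k(x,\cdot)\,d\pi(x)$. Define $g_\mu=(\Sigma_\pi+\lambda)^{-1}(m_\mu-m_\pi)$, which is half the witness function of Chen et al. Equivalently,

$$\int\phi\,d\mu=\int\phi\,(1+g_\mu)\,d\pi+\lambda\langle g_\mu,\phi\rangle_{\mathcal H}\qquad\text{for all }\phi\in\mathcal H.\tag{1}$$

Then $\mathrm{DrMMD}(\mu\|\pi)=(1+\lambda)F(\mu)$, where

$$F(\mu)=\langle m_\mu-m_\pi,g_\mu\rangle_{\mathcal H}=\|g_\mu\|_\pi^2+\lambda\|g_\mu\|_{\mathcal H}^2.$$

We have $\mathrm{MMD}^2\le\mathrm{DrMMD}$ and $F(\mu)\le\chi^2(\mu\|\pi)$. The DrMMD flow is the solution of

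$$\partial_t\mu_t=2(1+\lambda)\nabla\cdot(\mu_t\nabla g_{\mu_t}).\tag{2}$$

It exists and is unique for every $\mu_0\in\mathcal P_2$ (Chen et al., 2025, Proposition 4.1).

## 3 Near-Global Convergence of DrMMD Flow

The barrier depends on how well $\rho_0=d\mu_0/d\pi$ is approximated by bounded Lipschitz functions. For $\Theta\ge1$, let

$$\omega(\Theta)=\inf\{\|\rho_0-f\|_\pi:\ 0\le f\le\Theta,\ \mathrm{Lip}(f)\le\Theta\},$$

and set

$$\alpha=\lambda^{1/(200s)},\qquad \varepsilon_\lambda=1\wedge\big(\alpha+\omega(1/\alpha)^2\big)^{1/3}.$$

Bounded Lipschitz functions are dense in $L^2(\pi)$. Hence $\varepsilon_\lambda\to0$ as $\lambda\to0$ whenever $\chi^2(\mu_0\|\pi)<\infty$.

**Theorem 1 (Near-global convergence without trajectory assumptions).** *Let Assumptions 1 and 2 hold, and let $\chi^2(\mu_0\|\pi)\le B$. There are $C,\lambda_0>0$, depending only on $d,k,\beta,C_P,B$, such that for $0<\lambda\le\lambda_0$ the flow (2) satisfies*

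$$\mathrm{KL}(\mu_T\|\pi)\le e^{-2(1+\lambda)T/C_P}\,\mathrm{KL}(\mu_0\|\pi)+C\varepsilon_\lambda\qquad\text{for }0\le T\le1/\varepsilon_\lambda,$$

$$\mathrm{DrMMD}(\mu_T\|\pi)\le Ce^{-2(1+\lambda)T/C_P}+C\varepsilon_\lambda\qquad\text{for all }T\ge0.$$

The exponential term reaches the barrier at a time of order $\log(1/\varepsilon_\lambda)$, well inside the stated interval.

**Corollary 1 (Polynomial barrier).** *If $\rho_0$ is bounded and Lipschitz, or $\mu_0$ is uniform on a box, then $\varepsilon_\lambda=O(\lambda^{1/(600s)})$. If $\rho_0-1\in\mathrm{Ran}(\mathcal T_\pi^r)$ for some $r>0$, then $\varepsilon_\lambda=O(\lambda^{(1\wedge4r)/(600s)})$.*

Thus the derivative bounds and the boundary condition of Chen et al. are not needed. Their range condition is used only at time zero, and only to obtain an explicit rate.

**Remark 1 (Idea of the proof).** We never estimate derivatives of $\rho_t$. Identity (1) shows that KL dissipates $\|\nabla g_{\mu_t}\|_\pi^2$, with an error controlled by the part of $F$ carried by fine scales and by the tails of $\pi$. We compare smoothed versions of $\mu_t$ and $\mu_{t+\tau}$ by optimal transport. The comparison shows that a truncated $\chi^2$-divergence of the smoothed flow cannot fall appreciably faster than $F$. The two quantities start close together, so the part of $F$ lost under smoothing stays small. A second comparison does the same for the entropy, and the Poincaré inequality then closes the estimate.

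The next result shows that the kernel class must be restricted, and that the exponent $1/(600s)$ has the correct order in $s$.

**Proposition 1 (Two obstructions).**

*(i) Let $\pi=\mathcal N(0,\mathrm I)$. There are a smooth kernel satisfying Assumptions 1 and 2 of Chen et al. (2025), an initial distribution with $\rho_0-1$ in its RKHS, and $c>0$, such that $\mathrm{KL}(\mu_T\|\pi)\ge c$ for all $T$ and $\lambda$.*

*(ii) Under our Assumptions 1 and 2, for each small $\lambda$ there is an initial distribution such that $\mathrm{KL}(\mu_T\|\pi)\ge c\lambda^{4/s}$ for all $T\le\lambda^{-1/10}$. Its ratio $\rho_0$ is bounded and Lipschitz uniformly in $\lambda$.*

## 4 DrMMD Particle Descent

Fix a probability measure $\hat\pi$, typically the empirical measure of the target samples, and put $\hat g_\mu=(\Sigma_{\hat\pi}+\lambda)^{-1}(m_\mu-m_{\hat\pi})$. Starting from i.i.d. points $y_0^{(i)}\sim\mu_0$, iterate

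$$y_{n+1}^{(i)}=y_n^{(i)}-2\gamma(1+\lambda)\nabla\hat g_{\hat\mu_n}(y_n^{(i)}),\qquad\hat\mu_n=\frac1N\sum_{i=1}^N\delta_{y_n^{(i)}}.\tag{3}$$

This is the algorithm of Chen et al. (2025, Section 6) with constant $\lambda$. Let $P_n$ be the joint law of the particles. Laws and expectations refer to the initial particles, with $\hat\pi$ held fixed.

**Theorem 2 (Convergence of particle descent).** *In the setting of Theorem 1, suppose that $\lambda\le\lambda_0$ and*

$$\gamma\le\lambda^4,\qquad N\ge\lambda^{-2},\qquad\|m_{\hat\pi}-m_\pi\|_{\mathcal H}+\|\Sigma_{\hat\pi}-\Sigma_\pi\|_{\rm op}\le\lambda^3.\tag{4}$$

*Then*

$$\frac1N\mathrm{KL}(P_n\|\pi^{\otimes N})\le e^{-2(1+\lambda)n\gamma/C_P}\,\mathrm{KL}(\mu_0\|\pi)+C\varepsilon_\lambda\qquad\text{for }n\gamma\le1/\varepsilon_\lambda,$$

$$\mathbb E\,\mathrm{DrMMD}(\hat\mu_n\|\pi)\le Ce^{-2(1+\lambda)n\gamma/C_P}+C\varepsilon_\lambda\qquad\text{for all }n\ge0.$$

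By exchangeability and superadditivity of relative entropy, the first bound also holds for $\mathrm{KL}(\mathrm{Law}(y_n^{(1)})\|\pi)$.

**Corollary 2 (Sample size and Wasserstein error).** *If $\hat\pi$ is the empirical measure of $M\ge32\lambda^{-6}\log(4/p)$ i.i.d. samples from $\pi$, the last condition in (4) holds with probability at least $1-p$.*

*Suppose, in the setting of Theorem 2, that $\pi$ also satisfies Talagrand's inequality $W_2^2(\cdot,\pi)\le2C_T\mathrm{KL}(\cdot\|\pi)$. Then, for $n\gamma\le1/\varepsilon_\lambda$,*

$$\mathbb E\,W_2(\hat\mu_n,\pi)\le e^{-n\gamma/C_P}\sqrt{2C_T\mathrm{KL}(\mu_0\|\pi)}+C\sqrt{(1+C_T)\varepsilon_\lambda}.$$

**Remark 2 (Complexity).** If $\varepsilon_\lambda=O(\lambda^a)$, as in Corollary 1, KL error $\delta$ is reached with $O(\delta^{-2/a})$ particles, $O(\delta^{-6/a}\log(4/p))$ samples and $O(\delta^{-4/a}\log(1/\delta))$ steps. The Wasserstein bound of Chen et al. (2025, Theorem 6.1) needs $M$ and $N$ exponential in a power of $1/\delta$. It also needs the trajectory assumptions and a schedule $\lambda_n$ that depends on the unknown $\chi^2(\mu_n\|\pi)$.

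## 5 Related Work

### 5.1 Kernel gradient flows

The closest work is Chen et al. (2025), whose trajectory assumptions remain in the later account of Chen (2026, Theorem 4.14). Stein et al. (2025) prove well-posedness for general MMD-regularized $f$-divergences. Tian et al. (2026) obtain exponential decay of the MMD, up to a residual, for a Sobolev-regularized flow. Their explicit residual requires a source condition along the trajectory.

For unregularized flows on the torus, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. Lin and Rigollet (2026) use entropy as a second Lyapunov functional, as we do. They treat the uniform target on a closed manifold, with kernels that commute with the Laplacian. Here the kernel does not commute with the Langevin generator, and the target density has no positive lower bound.

### 5.2 Origins of the techniques

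Using entropy to gain a derivative in nonlocal approximations of porous medium equations goes back to Lions and Mas-Gallic (2001). Craig et al. (2023) apply it to a mollified $\chi^2$ flow. Wasserstein rates for unweighted nonlocal-to-local limits are proved by Amassad and Zhou (2025) and Carrillo et al. (2025).

Our energy comparison is a quantitative form of the argument of Sandier and Serfaty (2004) that well-prepared data stay well prepared. We replace its chain rule by the above-tangent inequality underlying the HWI inequality (Otto and Villani, 2000; Cordero-Erausquelin, 2002).

The idea of tracking the entropy of the joint particle law comes from the analysis of Stein variational gradient descent by Banerjee et al. (2025). He et al. (2026) extend that analysis to the regularized Stein algorithm.

## 6 Discussion

For Matérn kernels, near-global convergence of DrMMD flow follows from conditions on the data of the problem, and it survives discretization at polynomial cost.

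Our results do not contain the conditional theorem of Chen et al. That theorem allows other kernels, needs no Hessian bound in continuous time, and has the smaller barrier $\lambda^r$ for as long as its hypotheses hold. We have not optimized the number 600, and the resulting complexity bounds are far from practical. We leave open the sharp exponent, the Gaussian kernel, and whether the KL bound persists beyond time $1/\varepsilon_\lambda$.

## 7 Proofs

Sections 7.1–7.4 establish inequalities for arbitrary measures in $\mathcal P_2$, including empirical measures. We then prove Theorem 2 and deduce Theorem 1 as a limit.

### 7.1 Conventions and properties of the target

Constants $C,c>0$ depend only on $d,k,\beta,C_P,B$, and $\lambda$ is small in terms of these quantities. Write $\varepsilon=\varepsilon_\lambda\in[\alpha^{1/3},1]$ and

$$\sigma=\alpha^{20},\qquad\text{so that}\qquad\lambda=\sigma^{10s}.$$

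Note that $s>5/2$. Fix an even probability density $\eta$ that is the square of a smooth function supported in $B_1$, and let $\eta_\sigma=\sigma^{-d}\eta(\cdot/\sigma)$. Define overlapping bulk and tail regions

$$\Omega=\{\pi>\sigma^7\},\qquad\Gamma=\{\pi\le2\sigma^7\}.$$

Translate so that $\pi$ has mean zero. The Poincaré inequality implies $\int e^{c|x|}d\pi\le C$ (Bakry et al., 2014, Section 4.4). Inserting $V(y)\le V(x)+\nabla V(x)\cdot(y-x)+\frac\beta2|y-x|^2$ into $\int e^{-V}=1$ gives $|\nabla V|^2\le2\beta(V+C)$. Thus $\sqrt{V+C}$ is Lipschitz. With $R=C\log(1/\sigma)$, we obtain:

- **(T1)** $V(x)\le C(1+|x|^2)$ and $|\nabla V(x)|\le C(1+|x|)$.
- **(T2)** $\pi\ge\sigma^8$ on $\Omega+B_3$, and $\Omega+B_3\subset B_R$.
- **(T3)** $\pi(y)/\pi(x)=1+O(\sigma R)$ for $x\in\Omega$ and $|y-x|\le2\sigma$.
- **(T4)** $\pi(\{\pi\le4\sigma^7\})\le C\sigma^6$.

For (T1), the moment bound provides a point of $B_C$ at which $V\le C$. The first part of (T2) follows from the Lipschitz property. Each unit ball centered in $\Omega$ then has mass at least $c\sigma^8$, so the exponential moment gives the second part. Property (T3) follows from (T1) and (T2), and (T4) follows from $\int\pi^{1/7}dx\le C$. By (T3),

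$$x\notin\Gamma\quad\Longrightarrow\quad x+B_\sigma\subset\Omega.\tag{5}$$

For $\mu\in\mathcal P_2$, write $g=g_\mu$, $w=1+g$ and $\nu=\mu-w\pi$. Identity (1) becomes

$$\int\phi\,d\nu=\lambda\langle g,\phi\rangle_s,\qquad\text{whence}\qquad\Big|\int\phi\,d\nu\Big|\le\sigma^{5s}\sqrt F\,\|\phi\|_s.\tag{6}$$

Always $\|g\|_s\le2/\lambda$. Moreover, $\lambda g$ is the convolution of the kernel with the finite signed measure $\nu$. Since $s-2>d/2$, the Fourier transform gives $\|g\|_{s+2}\le C\lambda^{-2}$. The following functionals of $\mu$ are therefore finite:

$$D=\int|\nabla g|^2d\mu,\qquad I=\|\nabla g\|_\pi^2+\lambda\|\nabla g\|_s^2,\qquad J=\lambda\|g\|_s^2+\int_\Gamma w^2d\pi,$$

$$Q=\int|x|^2d\mu,\qquad\Xi=1+F+D+I+Q.$$

Here $D$ and $I$ are the dissipations of energy and entropy, and $J$ is the fine-scale and tail energy of Remark 1. Note that $J\le2+2F$ and $\|w\|_\pi\le2\sqrt\Xi$. By (T4), $\int_\Gamma|w|\,d\pi\le C\sigma^3\sqrt\Xi$.

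### 7.2 The residual measure and entropy dissipation

**Lemma 1.** *For every $\mu\in\mathcal P_2$:*

*(a) $|\eta_\sigma*\nu|+|\nabla\eta_\sigma*\nu|\le C\sigma^{17/2}\sqrt F$ everywhere;*

*(b) $\mu(\Gamma)\le C\sigma^3\Xi$;*

*(c) $\int_\Omega|\eta_\sigma*(\nu\nabla g)|\,dx\le C\sigma\Xi$.*

*Proof.* (a) Apply (6), using $\|\eta_\sigma\|_{s+1}\le C\sigma^{-s-1-d/2}\le C\sigma^{1-2s}$ and $3s+1>17/2$.

(b) Let $r=\sigma^{-3/2}$, and let $\phi$ be the convolution of $\eta_\sigma$ with the indicator of $(\Gamma\cap B_r)+B_\sigma$. Then $0\le\phi\le1$ and $\phi=1$ on $\Gamma\cap B_r$. By (T3), $\phi=0$ where $\pi>4\sigma^7$. Also $\|\phi\|_s\le C\sigma^{-s}r^{d/2}\le C\sigma^{-5s/2}$. Markov's inequality, (T4) and (6) give

$$\mu(\Gamma)\le\frac Q{r^2}+\int\phi w\,d\pi+\int\phi\,d\nu\le\sigma^3Q+C\sigma^3\|w\|_\pi+C\sigma^{5s/2}\sqrt F.$$

(c) By duality it suffices to bound $\int\phi\cdot\nabla g\,d\nu$ for $\phi=\eta_\sigma*\psi$, where $\psi$ is a vector field with $|\psi|\le\mathbf 1_\Omega$. The derivatives of $\phi$ of order $j$ are bounded by $C_j\sigma^{-j}$.

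Put $f=(\eta*\mathbf 1_{\Omega+B_2})\nabla g$. Then $f=\nabla g$ on the support of $\phi$, and $f$ vanishes outside $\Omega+B_3$. By (T2) and Lemma A.1(i),

$$\|f\|_0\le C\sigma^{-4}\sqrt I,\qquad\|f\|_s\le C\lambda^{-1/2}\sqrt I.$$

We also have $\lambda\|g\|_{s+1}^2\le C(F+I)$ and $\|f\|_{s-1}\le\|f\|_0^{1/s}\|f\|_s^{1-1/s}$. Using (6) and Lemma A.1(i) again,

$$\begin{aligned}\Big|\int\phi\cdot\nabla g\,d\nu\Big|&\le\lambda\|g\|_{s+1}\|\phi\cdot f\|_{s-1}\\&\le C\sqrt{\lambda\Xi}\,\big(\|f\|_{s-1}+\sigma^{1-s}\|f\|_0\big)\le C\big(\sigma^{5-4/s}+\sigma^{4s-3}\big)\Xi.\end{aligned}$$

Both exponents exceed 1. ∎

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. Along (2), the derivative of KL is $2(1+\lambda)\int\mathcal Lg\,d\mu$.

**Lemma 2.** *For every $\mu\in\mathcal P_2$,*

$$\int\mathcal Lg\,d\mu\le-I+C\big(J+\sqrt{IJ}+\sigma\Xi\big).$$

*Proof.* Integration by parts gives $\int w\,\mathcal Lg\,d\pi=-\|\nabla g\|_\pi^2$. Since $\Delta g\in\mathcal H$, (6) gives $\int\Delta g\,d\nu=-\lambda\|\nabla g\|_s^2$. Hence

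$$\int\mathcal Lg\,d\mu=-I-\int\nabla V\cdot\nabla g\,d\nu.$$

Split $\nabla V=b_1+b_2$, where $b_1=\eta*\nabla V$.

The field $b_1$ has linear growth and bounded derivatives of each positive order. If $\zeta$ is a smooth cutoff equal to 1 near the origin, these derivative bounds hold for $\zeta(\cdot/r)b_1$ uniformly in $r\ge1$. Apply (6) and Lemma A.1(ii) to this field and let $r\to\infty$. Dominated convergence gives

$$\Big|\int b_1\cdot\nabla g\,d\nu\Big|\le C\lambda\|g\|_s^2\le CJ.$$

The field $b_2$ is bounded and Lipschitz. Put $\phi=\eta_\sigma*(b_2\mathbf 1_\Omega)$. Lemma 1(c) gives $|\int\phi\cdot\nabla g\,d\nu|\le C\sigma\Xi$, and (5) gives $|b_2-\phi|\le C(\sigma+\mathbf 1_\Gamma)$. Since $|\nu|\le\mu+|w|\pi$,

$$\Big|\int(b_2-\phi)\cdot\nabla g\,d\nu\Big|\le C\big(\sigma\Xi+\sqrt{D\mu(\Gamma)}+\sqrt{IJ}\big).$$

Lemma 1(b) completes the proof. ∎

### 7.3 Smoothing

Let $\Pi$ be the Euclidean projection onto $B_R$, and define

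$$\bar\mu=\eta_\sigma*\Pi_\#\mu,\qquad z=\bar\mu/\pi.$$

The map $\mu\mapsto\bar\mu$ does not increase $W_2$. The density $\bar\mu$ is smooth, is supported in $B_{R+1}$, and equals $\eta_\sigma*\mu$ on $\Omega$. By (5), $\bar\mu(\Omega^c)\le\mu(\Gamma)$.

The next lemma approximates $\nabla z$ by a single vector field that is controlled by both dissipations, with essentially no loss in the constants.

**Lemma 3.** *We have $\|z-w\|_{L^1(\pi)}\le C\sigma R\sqrt\Xi$. Moreover, there is a vector field $v$ such that*

$$\int|v|^2d\bar\mu\le D,\qquad\|v\|_\pi^2\le(1+C\sigma R)I,\qquad\int(z\wedge1)|\nabla z-v|\,d\pi\le C\sqrt\sigma\,\Xi.$$

*Proof.* **The bulk.** On $\Omega$, let

$$Af=\frac{\eta_\sigma*(f\pi)}{\eta_\sigma*\pi},\qquad\kappa=\frac{\eta_\sigma*\pi}\pi=1+O(\sigma R).$$

Jensen's inequality gives

$$\int_\Omega|Af|^2d\pi\le\int_\Omega A(|f|^2)\,d\pi\le(1+C\sigma R)\|f\|_\pi^2.\tag{7}$$

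Define $\mathrm{osc}(x)^2=A(|w-w(x)|^2)(x)$. Writing increments of $w$ as integrals of $\nabla g$ along segments and using (T3), we get

$$\int_\Omega\mathrm{osc}^2\,d\pi\le C\sigma^2I.\tag{8}$$

We have $\pi\nabla z=\nabla\bar\mu+\bar\mu\nabla V$ and $\nabla(w\pi)=\pi\nabla g-w\pi\nabla V$. Insert $\mu=w\pi+\nu$, and use Lemma 1(a), the bound $\pi>\sigma^7$ and the Lipschitz continuity of $\nabla V$. On $\Omega$ this yields

$$z=\kappa Aw+O(\sigma\sqrt F),\qquad\nabla z=\kappa A\nabla g+O(\sigma A|w|+\sigma\sqrt F).$$

Since $|Aw-w|\le\mathrm{osc}$, (7) and (8) imply

$$\int_\Omega\big(|z-w|+|\nabla z-A\nabla g|\big)d\pi\le C\sigma R\sqrt\Xi.\tag{9}$$

Next let $u=\eta_\sigma*(\mu\nabla g)/(\eta_\sigma*\mu)$, with $0/0=0$. By Jensen's inequality, $\int_\Omega|u|^2d\bar\mu\le D$. On $\Omega$,

$$z(u-A\nabla g)=\kappa\big[A(w\nabla g)-(Aw)(A\nabla g)\big]+\frac{\eta_\sigma*(\nu\nabla g)}\pi+O\big(\sigma\sqrt F\,|A\nabla g|\big).$$

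The bracket is a covariance, so its norm is at most $\mathrm{osc}\cdot A(|\nabla g|^2)^{1/2}$. By (7), (8) and Lemma 1(c),

$$\int_\Omega z\,|u-A\nabla g|\,d\pi\le C\sigma\Xi.\tag{10}$$

At each point of $\Omega$, let $v$ be the shorter of the vectors $u$ and $A\nabla g$. Set $v=0$ elsewhere. Both $L^2$ bounds follow. Also

$$(z\wedge1)|\nabla z-v|\le|\nabla z-A\nabla g|+z|u-A\nabla g|\quad\text{on }\Omega,$$

so (9) and (10) control the contribution of $\Omega$ to the last bound.

**The complement.** Since $\mu(\Gamma)\le\sqrt{\mu(\Gamma)}$, Lemma 1(b) gives

$$\int_{\Omega^c}|z-w|\,d\pi\le\mu(\Gamma)+\int_\Gamma|w|\,d\pi\le C\sigma^{3/2}\sqrt\Xi.$$

Because $\eta$ is the square of a smooth function, Cauchy–Schwarz gives $\int|\nabla\bar\mu|^2/\bar\mu\le\int|\nabla\eta_\sigma|^2/\eta_\sigma\le C\sigma^{-2}$. Therefore

$$\int_{\Omega^c}|\nabla z|\,d\pi\le C\sigma^{-1}\sqrt{\mu(\Gamma)}+CR\,\mu(\Gamma)\le C\sqrt\sigma\,\Xi.\qquad∎$$

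### 7.4 Energy and entropy of the smoothed measure

For $\theta>0$ and $z\ge0$, define

$$U_\theta(z)=\theta z\log(1+z/\theta),\qquad p_\theta(z)=zU_\theta'(z)-U_\theta(z)=\frac{\theta z^2}{z+\theta}.$$

Direct calculation gives

$$0\le z^2-U_\theta(z)\le z^2\min(1,z/\theta),\qquad0\le U_\theta''\le2,\qquad0\le p_\theta'(z)\le\min(\theta,2z).\tag{11}$$

With $\Lambda=\alpha^{-2}$ and $z=\bar\mu/\pi$, set

$$\mathcal U(\mu)=\int U_\Lambda(z)\,d\pi,\qquad\mathcal S(\mu)=\int z\log(z+\varepsilon)\,d\pi=\frac1\varepsilon\int U_\varepsilon(z)\,d\pi+\log\varepsilon.$$

These stand in for $1+\chi^2(\bar\mu\|\pi)$ and $\mathrm{KL}(\bar\mu\|\pi)$.

**Lemma 4.** *For every $\mu\in\mathcal P_2$,*

$$\mathcal U\le1+F-J+C\sqrt\sigma\,\Xi,\qquad\mathcal S\le C_PI+\varepsilon+C\sqrt\sigma\,\Xi,\qquad F\le C_PI+J+C\sqrt\sigma\,\Xi.$$

*Proof.* Since $\int z\,d\pi=1$, Lemma 3 gives $|\int g\,d\pi|\le C\sigma R\sqrt\Xi$. Together with the Poincaré inequality, this gives

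$$\int w^2d\pi=1+\|g\|_\pi^2+O(\sigma R\,\Xi),\qquad\|g\|_\pi^2\le C_PI+C\sigma\Xi.\tag{12}$$

The third claim follows.

By (T1), $z\le C\sigma^{-d}e^{CR^2}$, so $0\le U_\Lambda'(z)\le C\Lambda R^2$. Compare $z$ with $y=|w|\mathbf 1_{\Gamma^c}$. By convexity and (11), $U_\Lambda(z)\le y^2+C\Lambda R^2|z-y|$. Therefore

$$\mathcal U\le\int_{\Gamma^c}w^2d\pi+C\Lambda R^3\sigma\,\Xi.$$

By (12), the integral equals $1+F-J+O(\sigma R\,\Xi)$. Since $\Lambda R^3\sqrt\sigma\le C$, the first claim follows.

The derivative of the convex function $y\mapsto y\log(y+\varepsilon)$ at $y=z$ is $O(R^2)$, and

$$|w|\log(|w|+\varepsilon)\le|w|(|w|+\varepsilon-1)\le w^2-(1-\varepsilon)w.$$

Comparing $z$ with $|w|$ gives $\mathcal S\le\|g\|_\pi^2+\varepsilon+CR^3\sigma\,\Xi$. Now use (12). ∎

The following lemma is the central step. It says that the slack in the energy comparison controls the error in the entropy comparison.

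**Lemma 5.** *Let $\mu,\mu'\in\mathcal P_2$, $W=W_2(\mu,\mu')$ and $\tau\in[\alpha^4,2\alpha^4]$. Evaluate $D,I,\Xi$ at $\mu$. For a sufficiently large constant $C_0$, put $\mathcal E=C_0(\alpha^2W^2/\tau^2+\alpha^3\Xi)$ and define $Z$ by*

$$\frac{\mathcal U(\mu)-\mathcal U(\mu')}\tau=2D+\frac{W^2}{2\tau^2}+\mathcal E-Z.\tag{13}$$

*Then $Z\ge0$, and*

$$\frac{\mathcal S(\mu)-\mathcal S(\mu')}\tau\le(2+\varepsilon)I+\frac Z{\varepsilon^2}+\mathcal E.\tag{14}$$

*Proof.* Let $\nabla\varphi$ be the Brenier map from $\bar\mu$ to $\bar\mu'$, and put $\xi(x)=(x-\nabla\varphi(x))/\tau$. Then $\int|\xi|^2d\bar\mu\le W^2/\tau^2$, and $|\xi|\le CR/\tau$ holds $\bar\mu$-almost everywhere.

Apply Lemma A.2 with $\theta=\Lambda$ and with $\theta=\varepsilon$. By (11), both $p_\Lambda'(z)$ and $b:=p_\varepsilon'(z)/\varepsilon$ are at most $\Lambda(z\wedge1)$. By Lemma 3, replacing $\nabla z$ with $v$ therefore costs at most

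$$C\Lambda R\,\tau^{-1}\sqrt\sigma\,\Xi\le CR\alpha^4\Xi\le C\alpha^3\Xi.$$

The quadratic terms are at most $\beta\Lambda W^2/(2\tau)\le C\alpha^2W^2/\tau^2$. Let $a=p_\Lambda'(z)/z\in[0,2]$, extended continuously to $z=0$. For $C_0$ large, we obtain

$$\frac{\mathcal U(\mu)-\mathcal U(\mu')}\tau\le\int av\cdot\xi\,d\bar\mu+\frac{\mathcal E}2,\qquad\frac{\mathcal S(\mu)-\mathcal S(\mu')}\tau\le\int bv\cdot\xi\,d\pi+\frac{\mathcal E}2.$$

Since $av\cdot\xi\le2|v|^2+\frac12|\xi|^2-\frac12|\xi-av|^2$, the first inequality shows that

$$Z\ge\frac12\int|\xi-av|^2d\bar\mu.$$

For the second, $0\le b\le1$ and $b^2\le2z/\varepsilon$. Young's inequality gives

$$bv\cdot\xi=ab|v|^2+bv\cdot(\xi-av)\le(2+\varepsilon)|v|^2+\frac z{2\varepsilon^2}|\xi-av|^2.$$

Integrate against $\pi$ and use $\|v\|_\pi^2\le I+C\sigma R\,\Xi$. ∎

### 7.5 One step of the algorithm

Put $h=(1+\lambda)\gamma$ and $t_n=nh$. A subscript $n$ on a functional denotes evaluation at $\hat\mu_n$. Write also

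$$\hat D_n=\int|\nabla\hat g_{\hat\mu_n}|^2d\hat\mu_n,\qquad K_n=\frac1N\mathrm{KL}(P_n\|\pi^{\otimes N}),\qquad\chi_0^2=\chi^2(\mu_0\|\pi).$$

Thus $K_0=\mathrm{KL}(\mu_0\|\pi)\le B$.

**Lemma 6.** *Under (4):*

*(a) $F_{n+1}\le F_n-2h(D_n+\hat D_n)+Ch\lambda$, and $\mathbb EF_0\le\chi_0^2+\lambda$;*

*(b) $F_n\le F_j+C\lambda$ whenever $j\le n$;*

*(c) $K_{n+1}\le K_n-2h\,\mathbb EI_n+Ch\,\mathbb E\big(J_n+\sqrt{I_nJ_n}+\sigma\Xi_n\big)$.*

*Proof.* Let $\hat F$ be $F$ with $\hat\pi$ in place of $\pi$. For any $\mu$, both $\|g\|_s$ and $\|\hat g\|_s$ are at most $2/\lambda$, and

$$\hat g-g=(\Sigma_{\hat\pi}+\lambda)^{-1}\big[m_\pi-m_{\hat\pi}+(\Sigma_\pi-\Sigma_{\hat\pi})g\big].$$

Hence $\|\hat g-g\|_s\le C\lambda$ and $|\hat F-F|\le C\lambda$.

View $F$ as a function of the particle positions $\mathbf y\in\mathbb R^{dN}$. It is $C^2$, with $\nabla_{y_i}F=\frac2N\nabla g(y_i)$. Its second derivative in the direction $(e_i)_{i\le N}$ is

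$$\frac2N\sum_ie_i^\top\nabla^2g(y_i)e_i+2\Big\|(\Sigma_\pi+\lambda)^{-1/2}\frac1N\sum_ie_i\cdot\nabla_1k(y_i,\cdot)\Big\|_s^2.$$

Thus $\|\nabla^2_{\mathbf y}F\|_{\rm op}\le C/(N\lambda)$. The same holds for $\hat F$.

(a) Taylor's formula gives

$$F_{n+1}\le F_n-4h\int\nabla g\cdot\nabla\hat g\,d\hat\mu_n+Ch^2\lambda^{-3}.$$

Use $2\nabla g\cdot\nabla\hat g=|\nabla g|^2+|\nabla\hat g|^2-|\nabla(g-\hat g)|^2$ and $h\le2\lambda^4$. Independence of the initial particles gives $\mathbb EF_0\le F(\mu_0)+1/(N\lambda)$.

(b) Similarly, $\hat F_{n+1}\le\hat F_n-(4h-Ch^2/\lambda)\hat D_n\le\hat F_n$. Now use $|\hat F-F|\le C\lambda$.

(c) The update is $\mathbf y\mapsto\mathbf y-2h\mathbf b(\mathbf y)$, where $\mathbf b=\frac N2\nabla_{\mathbf y}\hat F$ and $\|\nabla\mathbf b\|_{\rm op}\le C/\lambda$. Since $h/\lambda$ is small, it is a $C^1$ diffeomorphism, and

$$-\log\det(\mathrm I-2h\nabla\mathbf b)\le2h\operatorname{div}\mathbf b+CNh^2\lambda^{-2}.$$

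The Hessian formula gives $\operatorname{div}\mathbf b\le\sum_i\Delta\hat g(y_i)+C/\lambda$. By the change of variables formula,

$$N(K_{n+1}-K_n)=\mathbb E\Big[\sum_i\big(V(y_{n+1}^{(i)})-V(y_n^{(i)})\big)-\log\det(\mathrm I-2h\nabla\mathbf b)\Big].$$

Expanding $V$ to second order, we obtain

$$K_{n+1}-K_n\le2h\,\mathbb E\int\mathcal L\hat g\,d\hat\mu_n+Ch\Big(\frac1{N\lambda}+\frac h{\lambda^2}\Big).$$

By (T1), $|\int\mathcal L(\hat g-g)\,d\hat\mu_n|\le C\lambda(1+Q_n)$. Apply Lemma 2, (4) and $\lambda\le\sigma$. ∎

### 7.6 Proof of Theorem 2

Choose an integer $q$ with $\tau=qh\in[\alpha^4,2\alpha^4]$. Let $W_j,\mathcal E_j,Z_j$ be the quantities of Lemma 5 for the pair $(\hat\mu_j,\hat\mu_{j+q})$. For a random sequence $X$, write

$$\mathrm{Int}_n(X)=h\sum_{j=0}^{n-1}\mathbb EX_j,\qquad\mathrm{Av}_n(X)=\frac1q\sum_{l=0}^{q-1}\mathbb EX_{n+l}.$$

We will use the telescoping identity

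$$h\sum_{j<n}\mathbb E\,\frac{X_j-X_{j+q}}\tau=\mathrm{Av}_0(X)-\mathrm{Av}_n(X).$$

**Step 1: a priori bounds.** Let $t_n\le6/\varepsilon$. Lemma 6(a) gives

$$\mathbb EF_n+2\,\mathrm{Int}_n(D+\hat D)\le\chi_0^2+C\alpha.\tag{15}$$

By (3) and Cauchy–Schwarz,

$$W_2(\hat\mu_j,\hat\mu_{j+l})^2\le4lh^2\sum_{i<l}\hat D_{j+i}.\tag{16}$$

Since $\mathbb EQ_0=\int|x|^2\rho_0\,d\pi\le C$, it follows that $\mathbb EQ_n\le C/\varepsilon$. Summing Lemma 6(c),

$$0\le K_n\le K_0-2\,\mathrm{Int}_n(I)+C\,\mathrm{Int}_n\big(J+\sqrt{IJ}+\sigma\Xi\big).\tag{17}$$

The occurrences of $I$ in the last term can be absorbed by Young's inequality and the smallness of $\sigma$. Since $\sigma\,\mathrm{Int}_n(1+F+D+Q)\le C\sigma\varepsilon^{-2}\le C$, we get

$$\mathrm{Int}_n(I)\le C+C\,\mathrm{Int}_n(J).\tag{18}$$

As $J\le2+2F$, we conclude that $\mathrm{Int}_n(\Xi)\le C\varepsilon^{-2}\le C/\alpha$.

From now on let $t_n\le5/\varepsilon$. The preceding bounds give

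$$\sqrt\sigma\,\mathrm{Av}_n(\Xi)+\sqrt\sigma\,\mathrm{Int}_n(\Xi)+\mathrm{Int}_n(\mathcal E)\le C\alpha.\tag{19}$$

**Step 2: the initial window.** Choose $f$ with $0\le f\le1/\alpha$, $\mathrm{Lip}(f)\le1/\alpha$ and

$$\|\rho_0-f\|_\pi^2\le\omega(1/\alpha)^2+\alpha\le C\varepsilon^3.$$

The last inequality also holds when $\varepsilon=1$, because $\omega^2\le B$.

Let $\bar\mu_j=z_j\pi$ be the smoothing of $\hat\mu_j$. For $j<q$, (15) and (16) give

$$\mathbb EW_1(\bar\mu_j,\hat\mu_0)\le\sigma+C\sqrt\tau+\int_{|x|>R}|x|\,d\mu_0\le C\alpha^2.$$

Here the integral is at most $C\|\rho_0\|_\pi\,\pi(\Gamma)^{1/4}\le C\sigma$, by Hölder's inequality.

For any $\theta$, convexity and $U_\theta''\le2$ imply

$$U_\theta(z_j)\ge U_\theta(f)+U_\theta'(f)(z_j-f)\ge U_\theta(\rho_0)-(\rho_0-f)^2+U_\theta'(f)(z_j-\rho_0).$$

The function $U_\theta'\circ f$ is $(2/\alpha)$-Lipschitz, and $\mathbb E\hat\mu_0=\mu_0$. Therefore

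$$\mathbb E\int U_\theta(z_j)\,d\pi\ge\int U_\theta(\rho_0)\,d\pi-C\varepsilon^3.$$

Splitting according to whether $\rho_0\le2/\alpha$, (11) gives $\rho_0^2-U_\Lambda(\rho_0)\le2\alpha\rho_0^2+4(\rho_0-f)^2$. Also $\int\rho_0\log(\rho_0+\varepsilon)\,d\pi\ge K_0$. Taking $\theta=\Lambda$ and $\theta=\varepsilon$, we obtain

$$\mathrm{Av}_0(\mathcal U)\ge1+\chi_0^2-C\varepsilon^3,\qquad\mathrm{Av}_0(\mathcal S)\ge K_0-C\varepsilon^2.\tag{20}$$

**Step 3: $J$ and $Z$ stay small.** By (16) and then (15),

$$\mathrm{Int}_n\Big(2D+\frac{W^2}{2\tau^2}\Big)\le\frac1q\sum_{l<q}2\,\mathrm{Int}_{n+l}(D+\hat D)\le\chi_0^2-\mathrm{Av}_n(F)+C\alpha.$$

Summing (13) and using (19) therefore gives

$$\mathrm{Av}_0(\mathcal U)-\mathrm{Av}_n(\mathcal U)+\mathrm{Int}_n(Z)\le\chi_0^2-\mathrm{Av}_n(F)+C\alpha.$$

Bound $\mathrm{Av}_0(\mathcal U)$ below by (20), and $\mathrm{Av}_n(\mathcal U)$ above by Lemma 4 and (19). The terms $\chi_0^2$ and $\mathrm{Av}_n(F)$ cancel, leaving

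$$\mathrm{Av}_n(J)+\mathrm{Int}_n(Z)\le C\varepsilon^3.\tag{21}$$

Both terms on the left are nonnegative. Summing over consecutive windows gives $\mathrm{Int}_n(J)\le C\varepsilon^2$. Then (18) gives $\mathrm{Int}_n(I)\le C$, and Cauchy–Schwarz gives $\mathrm{Int}_n(\sqrt{IJ})\le C\varepsilon$.

Define the nonincreasing sequence $Y_n=K_0-2\,\mathrm{Int}_n(I)$. Inequality (17) now reads

$$0\le K_n\le Y_n+C\varepsilon.\tag{22}$$

**Step 4: exponential decay.** Sum (14), using (19), (21) and $\mathrm{Int}_n(I)\le C$. This gives

$$\mathrm{Av}_0(\mathcal S)-\mathrm{Av}_n(\mathcal S)\le2\,\mathrm{Int}_n(I)+C\varepsilon.$$

By (20) and Lemma 4, there is a constant $C_1$ such that

$$Y_n\le C_P\,\mathrm{Av}_n(I)+C_1\varepsilon=\frac{C_P}{2\tau}(Y_n-Y_{n+q})+C_1\varepsilon.$$

Equivalently,

$$Y_{n+q}-C_1\varepsilon\le(1-2\tau/C_P)(Y_n-C_1\varepsilon),$$

where $2\tau\le C_P$ for small $\lambda$. Iterate along multiples of $q$, and use monotonicity between them:

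$$Y_n\le e^{-2(t_n-\tau)/C_P}K_0+C_1\varepsilon\le e^{-2t_n/C_P}K_0+C\varepsilon.\tag{23}$$

If $n\gamma\le1/\varepsilon$, then $t_n\le2/\varepsilon$. Thus (22) and (23) prove the KL bound.

**Step 5: the DrMMD bound.** Let $t_n\le2/\varepsilon$ and $n'=n+\lceil1/h\rceil$, so that $1\le t_{n'}-t_n\le2$. By Lemma 4, Step 3 and (23),

$$h\sum_{n\le j<n'}\mathbb EF_j\le\frac{C_P}2(Y_n-Y_{n'})+C\varepsilon\le Ce^{-2t_n/C_P}+C\varepsilon.$$

By Lemma 6(b), the same upper bound holds for $\mathbb EF_i$ for every $i\ge n'$.

Given any $i$ with $t_i\ge2$, take the largest $n$ with $t_n\le\min(t_i-2,2/\varepsilon)$. Since $e^{-c/\varepsilon}\le C\varepsilon$, we get $\mathbb EF_i\le Ce^{-2t_i/C_P}+C\varepsilon$. For $t_i<2$, this follows from (15). Finally, $\mathrm{DrMMD}\le2F$. ∎

### 7.7 Proof of Theorem 1

Fix $\lambda$ and $T>0$. Apply Theorem 2 with $\hat\pi=\pi$ and $\gamma=T/n$, and let $n,N\to\infty$.

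The velocity $\nabla g_\mu(x)$ is bounded and is Lipschitz in $x$ and in $m_\mu\in\mathcal H$. Let $x_t^{(i)}$ be the characteristics of (2) started at $y_0^{(i)}$. They are i.i.d. with law $\mu_t$, so their empirical mean embedding has mean-square error at most $1/N$. The discrete Grönwall lemma gives

$$\mathbb E|y_n^{(i)}-x_T^{(i)}|^2\le C_{\lambda,T}(N^{-1}+\gamma^2).$$

Hence $\mathrm{Law}(y_n^{(1)})\to\mu_T$ weakly and $\mathbb EF(\hat\mu_n)\to F(\mu_T)$. The bounds of Theorem 2 do not depend on $N$ or $n$, and KL is weakly lower semicontinuous. Both claims follow. ∎

### 7.8 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\rho_0$ is bounded and Lipschitz, then $\omega(\Theta)=0$ for large $\Theta$. If $\mu_0$ is uniform on a box, cutting $\rho_0$ off linearly across a boundary layer of width $O(1/\Theta)$ gives $\omega(\Theta)^2=O(1/\Theta)$.

Suppose $\rho_0-1=\mathcal T_\pi^ru$ with $u\in L^2(\pi)$. We may assume $r\le1/4$. Put $f_\theta=(\Sigma_\pi+\theta)^{-1}(m_{\mu_0}-m_\pi)$. Spectral calculus gives

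$$\|\rho_0-1-f_\theta\|_\pi=\|\theta(\mathcal T_\pi+\theta)^{-1}\mathcal T_\pi^ru\|_\pi\le\theta^r\|u\|_\pi.$$

The inequality $F\le\chi^2$, with $\theta$ in place of $\lambda$, gives $\theta\|f_\theta\|_s^2\le B$. For $\theta\le1$, the function $(1+f_\theta)_+$ therefore has supremum and Lipschitz constant $O(\theta^{-1/2})$. Hence $\omega(\Theta)=O(\Theta^{-2r})$. ∎

*Corollary 2.* The mean of $M$ i.i.d. Hilbert-space vectors of norm at most 1 deviates from its expectation by more than $t$ with probability at most $2e^{-Mt^2/8}$ (Pinelis, 1994). Apply this with $t=\lambda^3/2$ to $k(x,\cdot)$ and to the Hilbert–Schmidt operator $k(x,\cdot)\otimes k(x,\cdot)$.

Talagrand's inequality holds for $\pi^{\otimes N}$ with the same constant (Bakry et al., 2014, Section 9.2). We can therefore couple $\hat\mu_n$ with the empirical measure $\pi_N$ of $N$ i.i.d. target points so that $\mathbb EW_2^2(\hat\mu_n,\pi_N)\le2C_TK_n$. Since $\pi$ has a bounded moment of order $d+5$, $\mathbb EW_2(\pi_N,\pi)\le CN^{-1/(d+4)}$ (Horowitz and Karandikar, 1994). This is at most $C\lambda^{1/s}\le C\varepsilon$. The triangle inequality and Theorem 2 finish the proof. ∎

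### 7.9 Proof of Proposition 1

(i) Let $\psi(x)=(x_1-\tanh x_1,x_2,\dots,x_d)$ and $k(x,y)=e^{-|\psi(x)-\psi(y)|^2}$. The map $\psi$ is a homeomorphism of $\mathbb R^d$ with bounded first and second derivatives. So $k$ inherits $c_0$-universality and the required derivative bounds from the Gaussian kernel.

Every function in its RKHS has the form $f\circ\psi$ with $f$ smooth. Its $x_1$-derivative therefore vanishes on $\{x_1=0\}$. Since the velocity is Lipschitz, no mass crosses this hyperplane.

Take $\rho_0=1+\frac12\big(k(e_1,\cdot)-k(-e_1,\cdot)\big)$, where $e_1$ is the first coordinate vector. The perturbation is odd in $x_1$ and positive for $x_1>0$. Thus $\mu_T(x_1>0)=\mu_0(x_1>0)>\frac12$ for all $T$ and $\lambda$. Pinsker's inequality gives the claim.

(ii) Let $j=\lambda^{-2/s}$ and $\mu_0=\pi+j^{-2}\partial_1\big(\eta(x)\sin(jx_1)\big)$. For small $\lambda$ this is a probability density, and $\rho_0$ is bounded and Lipschitz uniformly in $\lambda$. Since $\|\mu_0-\pi\|_{L^1}\ge c/j$, Pinsker's inequality gives $\mathrm{KL}(\mu_0\|\pi)\ge cj^{-2}$.

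The Fourier transform gives $\|m_{\mu_0}-m_\pi\|_s\le Cj^{-s-1}$. Since $F$ decreases along the flow, $\lambda\|g_{\mu_t}\|_s^2\le F(\mu_0)\le C\lambda^{-1}j^{-2s-2}$. Hence

$$\|g_{\mu_t}\|_s\le Cj^{-2}\lambda^{1-2/s}\le Cj^{-2}\lambda^{1/5}.$$

In particular, the first moment of $\mu_t$ stays bounded for $t\le\lambda^{-1/10}$. Changing variables along the characteristics gives, for $T\le\lambda^{-1/10}$,

$$|\mathrm{KL}(\mu_T\|\pi)-\mathrm{KL}(\mu_0\|\pi)|=2(1+\lambda)\Big|\int_0^T\!\!\int\mathcal Lg_{\mu_t}\,d\mu_t\,dt\Big|\le Cj^{-2}\lambda^{1/10}.$$

Since $j^{-2}=\lambda^{4/s}$, the claim follows. ∎

## Appendix A: Auxiliary Results

Both lemmas are standard. We prove them in the forms used above.

**Lemma A.1 (Sobolev estimates).** *Let $n=\lceil s\rceil$.*

*(i) Let $0<\sigma\le1$, and suppose that the derivatives of $\phi$ of each order $0\le i\le n$ are bounded by $C\sigma^{-i}$. Then $\|\phi f\|_j\le C(\|f\|_j+\sigma^{-j}\|f\|_0)$ for real $j\in[0,s]$.*

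*(ii) If $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $f\in H^{s+1}$, then $|\langle f,b\cdot\nabla f\rangle_s|\le C\|\nabla b\|_{C_b^{n-1}}\|f\|_s^2$.*

*Proof.* (i) For $\sigma=1$, use the Leibniz rule at $j=0$ and $j=n$, and interpolate. Rescaling then gives $\|(1-\sigma^2\Delta)^{j/2}(\phi f)\|_{L^2}\le C\|(1-\sigma^2\Delta)^{j/2}f\|_{L^2}$, which implies the claim.

(ii) For the integer orders $0$ and $n$, expand by the Leibniz rule and integrate by parts in the terms where $b$ is not differentiated. This proves the inequality at those orders, with constant $C_b=C\|\nabla b\|_{C_b^{n-1}}$.

Let $X_t$ be the flow of $b$. By Grönwall's lemma, $f\mapsto f\circ X_t$ has operator norm at most $e^{C_b|t|}$ for $\|\cdot\|_0$ and $\|\cdot\|_n$. These are weighted $L^2$ norms of the Fourier transform, so complex interpolation gives the same bound for $\|\cdot\|_s$. Differentiate at $t=0$ for $f\in C_c^\infty$, and conclude by density. ∎

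**Lemma A.2 (Above-tangent inequality).** *Let $z\pi$ and $\tilde z\pi$ be smooth, compactly supported probability densities, and let $\nabla\varphi$ be the Brenier map from the first to the second. Then*

$$\int\big(U_\theta(z)-U_\theta(\tilde z)\big)d\pi\le\int p_\theta'(z)\,\nabla z\cdot(x-\nabla\varphi)\,d\pi+\frac{\beta\theta}2W_2^2(z\pi,\tilde z\pi).$$

*Proof.* We may take $\varphi$ convex and Lipschitz on $\mathbb R^d$. Let $\nabla^2\varphi$ denote its Alexandrov Hessian. The Monge–Ampère equation $z\pi=(\tilde z\pi)(\nabla\varphi)\det\nabla^2\varphi$ holds $z\pi$-almost everywhere (McCann, 1997). Hence

$$\begin{aligned}\log\frac z{\tilde z(\nabla\varphi)}&=V-V(\nabla\varphi)+\log\det\nabla^2\varphi\\&\le\nabla V\cdot(x-\nabla\varphi)+\frac\beta2|x-\nabla\varphi|^2+\operatorname{tr}\nabla^2\varphi-d.\end{aligned}$$

The function $\Psi(y)=\theta\log(1+e^y/\theta)$ is convex, with $z\Psi(\log z)=U_\theta(z)$ and $z\Psi'(\log z)=p_\theta(z)$. Therefore

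$$\int\big(U_\theta(z)-U_\theta(\tilde z)\big)d\pi=\int\big[\Psi(\log z)-\Psi(\log\tilde z(\nabla\varphi))\big]z\,d\pi\le\int p_\theta(z)\log\frac z{\tilde z(\nabla\varphi)}\,d\pi.$$

The Alexandrov Laplacian of a convex function is bounded above by its distributional Laplacian. Testing with the nonnegative $C_c^1$ function $p_\theta(z)\pi$ gives

$$\int p_\theta(z)(\operatorname{tr}\nabla^2\varphi-d)\,d\pi\le\int\big(p_\theta'(z)\nabla z-p_\theta(z)\nabla V\big)\cdot(x-\nabla\varphi)\,d\pi.$$

Combine the three displays. The terms containing $\nabla V$ cancel, and $p_\theta(z)\le\theta z$ bounds the quadratic term. ∎
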